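# The Exact Price of Differential Privacy over Directed Broadcast Networks, with and without Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a directed network can average private data when every message reaches all out-neighbors of its sender and no node trusts another. The answer is an integer $\nu\in\{1,\dots,n\}$, the *exposure number* of the graph, which is computable in polynomial time. On every strongly connected graph, as the number $J$ of local samples grows, the smallest mean squared error of any $(\epsilon,\delta)$-private protocol is asymptotically exactly $\nu$ times that of a trusted curator. A second invariant, the *key load* $r$, governs compression. In dimension $d$, the optimal order is attained with $\mathcal O(rd\log(nJ))$ bits per node, whereas $rd/40$ bits force an error of $\Omega(r)$ times the curator's. For convex learning, we obtain the minimax excess risk $\Theta(\sqrt{\nu d\log(1/\delta)}/(nJ\epsilon))$. For non-convex learning, the factor $1/\sqrt n$ in existing utility bounds becomes $\sqrt\nu/n$. No private links, pre-shared secrets or cryptographic assumptions are used.

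## I. Introduction

In decentralized learning, $n$ nodes holding $J$ records each cooperate to solve

$$\min_x\ f(x)=\frac1{nJ}\sum_{i=1}^n\sum_{j=1}^J f_i(x;j),\qquad x\in\mathbb R^d. \tag{1}$$

Zhu et al. [1] study this problem under three constraints. The links are directed, each node sends one compressed message to all its out-neighbors, and each node requires $(\epsilon,\delta)$-differential privacy (DP). They bound the squared gradient norm of their method, DP-CSGP, by $\mathcal O(\sqrt{d\log(1/\delta)}/(\sqrt nJ\epsilon))$.

The factor $1/\sqrt n$ appears because all $n$ nodes add noise. A trusted curator adds noise once and obtains $1/n$. The loss is unavoidable against an observer of every link, but a participant hears only its in-neighbors. On the other hand, the usual ways of approaching the curator's accuracy rely on private links or shared secrets, and a broadcast network provides neither.

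We therefore ask how much noise a given directed graph needs in order to protect its nodes from one another, and whether compression changes the answer. Our contributions are as follows.

- **Exact price on every graph.** Among all interactive protocols, the optimal error of private summation tends to exactly $\nu$ times the central optimum (Theorem 1). This holds for every $\epsilon$, $\delta$ and $d$. For coalitions of up to $\tau$ nodes, we determine the price within a factor $\tau+1$.

- **When compression is free.** Up to polylogarithmic factors, central accuracy is attainable with polylogarithmically many bits per coordinate if and only if both $\nu$ and $r$ are polylogarithmic (Theorem 2). On some graphs, compression necessarily multiplies the error by $\Omega(n)$.

- **Improved utility bounds.** We give a compressed method that is minimax optimal for convex losses on every graph. It also improves the known non-convex bounds whenever $\nu\ll n$ (Theorem 3). The exponential graph used in the experiments of [1] has $\nu=1$ and $r\le2$.

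## II. Related Works

### A. Private and compressed decentralized learning

Compressed push-sum methods were developed in [2], [3], and private methods with reduced communication over directed graphs in [1], [6]. With noise at every node, variance reduction raises the exponent of the non-convex bound from $1$ to $4/3$ [4], building on the central result of [5]. We use the same gradient estimator.

Cyffers and Bellet [7] introduced DP with respect to a node's own view and proved amplification for particular protocols and topologies. Correlated noise gives nearly central accuracy when neighbors have private channels or shared secrets [8], [9]. These works do not determine the optimum for a given graph.

### B. Limits of multi-party privacy

With public communication, private summation has squared error of order $n$ [10], [11]. Our lower bounds use the conditional independence property behind those results. The closest work is by Ghazi et al. [12]. In their trust-graph model, they bound the error below by a packing number and above by a fractional domination number, leaving a gap. Our bounds follow this packing and covering pattern. The new ingredient is a structural property of broadcast networks that makes the two sides coincide.

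Franklin and Yung [13] characterized perfectly private transmission over partial broadcast channels by hypergraph connectivity. Zhao and Sun [14] gave a related criterion, and key rates, for perfectly secure summation. We quantify the accuracy that remains when connectivity or key length is insufficient. Our key load is a form of hypergraph partition connectivity [15].

## III. Algorithm Development

**Network Model.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ nodes. The *audience* $A_v$ consists of $v$ and its out-neighbors. A protocol runs for finitely many synchronous rounds. In each round, each node $v$ sends a finite bit string to all of $A_v$, computed from its data, its private coins and the messages it has received. At the end, all nodes output the same value. A node *sends at most $B$ bits* if its whole sequence of messages takes at most $2^B$ values.

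**Assumption 1 (Graph Connectivity).** The graph is strongly connected and known to the nodes.

Fix $\tau\ge1$. A *coalition* is a nonempty set $C$ of at most $\tau$ nodes, and our main case is $\tau=1$. The coalition *hears* $v$ if $A_v\cap C\ne\emptyset$. Its *view* consists of its own data and coins and all messages of the nodes it hears. All nodes follow the protocol.

**Definition 1 (Privacy).** Let $\epsilon>0$ and $0\le\delta<1$. A protocol is *private* if

$$\Pr[\mathrm{view}_C\in E]\le e^\epsilon\,{\Pr}'[\mathrm{view}_C\in E]+\delta$$

for every coalition $C$, every event $E$, and every two inputs that differ in one record of a node outside $C$.

An audience *crosses* a set $S$ if it meets both $S$ and its complement.

**Definition 2 (Exposure Number).** A nonempty set $S\subset\mathcal V$ is *exposed* if some coalition $C$ disjoint from $S$ meets every audience that crosses $S$. We call $C$ a *guard* of $S$. The *exposure number* $\nu$ is the largest number of pairwise disjoint exposed sets, which may have different guards.

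Thus a guard hears everything that enters or leaves $S$. The audiences disjoint from $C$ form a hypergraph on $\mathcal V\setminus C$, whose connected components we call the *cells* of $C$. The sets guarded by $C$ are exactly the nonempty unions of its cells. In particular, $1\le\nu\le n$.

**Definition 3 (Key Load).** The *key load* $r$ is the least positive integer with the following property. Whenever a cell of a coalition $C$ is partitioned into $k$ parts, at least $(k-1)/r$ nodes unheard by $C$ have audiences meeting two or more parts.

Since cells are connected, $r$ is at most the maximum out-degree.

The first proposition tells us where to put the noise.

**Proposition 1 (Structure of Exposed Sets).**

(i) Some set $Z$ of at most $(\tau+1)\nu$ nodes meets every exposed set.

(ii) If $\tau=1$, there are $\nu$ *committees*, each of one or three nodes, such that every exposed set contains a majority of some committee.

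*Proof.* It suffices to consider inclusion-minimal exposed sets. We first show that

$$\text{if $S\ne S'$ are minimal and intersect, then $S$ meets every guard of $S'$.} \tag{2}$$

Suppose that a guard $C'$ of $S'$ misses $S$, and consider an audience crossing $S\cap S'$. If it were contained in $S$, it would cross $S'$ and hence meet $C'$, which is impossible. So it crosses $S$. Every guard of $S$ therefore guards $S\cap S'$. Minimality of $S$ gives $S\subseteq S'$, and minimality of $S'$ gives $S=S'$, a contradiction.

(i) Take a maximal disjoint family of minimal exposed sets. For each member, put one of its nodes and one of its guards into $Z$. Every other minimal exposed set intersects a member of the family, so it meets $Z$ by (2).

(ii) Fix a guarding node $g(S)$ for each minimal $S$. If $S,S',S''$ are distinct and $S'$ intersects both others, then (2) gives $g(S')\in S\cap S''$. Hence intersection is an equivalence relation on the minimal exposed sets. It has exactly $\nu$ classes: representatives of different classes are disjoint, and disjoint exposed sets contain minimal sets from different classes.

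A class with at most two members has a common node, which we take as its committee. In a larger class, choose three members $S_1,S_2,S_3$ and take $\{g(S_1),g(S_2),g(S_3)\}$. By (2), $g(S_i)$ belongs to every member of the class except $S_i$. So the three nodes are distinct, and each member contains at least two of them. ∎

For $\tau=1$, every minimal exposed set is one of at most $n^2$ cells. The proof therefore computes $\nu$ and the committees in polynomial time.

Next we add vectors so that every coalition learns only the sums over its own cells.

**Proposition 2 (Masked Summation).** Let $Q>n^{\tau+1}$ be prime, and let each node $u$ hold a vector $y_u$ over $\mathbb F_Q$. There is a protocol, MaskedSum, in which each node sends at most $r+2$ vectors and all nodes learn $\sum_uy_u$. The view of any coalition can be simulated exactly from its own inputs and the sums $\sum_{u\in K}y_u$ over its cells $K$.

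*Proof.* For $S\subseteq\mathcal V$, let $W(S)\subseteq\mathbb F_Q^{\mathcal V}$ be the space of vectors supported on $S$ whose entries sum to zero. We seek $w_{v,1},\dots,w_{v,r}\in W(A_v)$ such that, for every coalition and each of its cells $K$,

$$\operatorname{span}\{w_{v,l}:A_v\subseteq K,\ l\le r\}=W(K). \tag{3}$$

Rado's theorem, in its defect form [16], concerns choosing one vector from each of the subspaces $L_1,\dots,L_N$. It states that the largest attainable rank is

$$\min_{I\subseteq\{1,\dots,N\}}\Big(\dim\sum_{i\in I}L_i+N-|I|\Big).$$

Apply it to $r$ copies of each $W(A_v)$ with $A_v\subseteq K$. If the audiences represented in $I$ divide $K$ into $k$ connected components, then $\dim\sum_{i\in I}L_i=|K|-k$. All copies of the audiences meeting two components lie outside $I$, so $N-|I|\ge k-1$ by Definition 3. Hence rank $|K|-1$ is attainable.

For each cell, some minor of order $|K|-1$ is therefore a nonzero polynomial in the free coordinates of the $w_{v,l}$. The product of these minors over all coalitions and cells has degree less than $n^{\tau+1}<Q$. It is nonzero at some point, and that point satisfies (3).

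In the protocol, each $v$ first broadcasts $r$ independent uniform vectors $\kappa_{v,l}$, its keys. Each $u$ then computes

$$\tilde y_u=y_u+\sum_{v,l}w_{v,l}(u)\,\kappa_{v,l},$$

which involves only keys that $u$ has heard. The $\tilde y_u$ are added along a spanning tree directed toward node $1$. The total is returned along a spanning tree directed away from node $1$. The masks cancel in the total.

Fix a coalition and condition on the keys it hears. These determine its own masks. Subtract their contribution from all the $\tilde y_u$. By (3), what remains outside the coalition is uniform among all tuples with the same cell sums as $(y_u)$. All messages after the keys are functions of $(\tilde y_u)$, which gives the simulation. ∎

Algorithm 1 combines the two propositions.

> **Algorithm 1: PrivateSum$(\{u_{ij}\},\sigma,\zeta)$**
>
> **Input:** vectors $\|u_{ij}\|\le1$, noise level $\sigma\ge1$, tolerance $\zeta\in(0,1]$.
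>
> Let $h=\zeta\sigma/(4nJ)$. Let $Q$ be the least prime above $\max\{n^{\tau+1},c_0(nJ)^3/\zeta^2\}$, where $c_0$ is a large absolute constant.
>
> 1. Node $i$ rounds each coordinate of each $u_{ij}$ toward zero to a multiple of $h$, obtaining $\hat u_{ij}$. It sets $y_i=\sum_j\hat u_{ij}/h$.
> 2. If $i\in Z$, it draws $N_i\sim\mathcal N(0,\sigma^2I_d)$ and adds $\lfloor N_i/h\rfloor$ to $y_i$.
> 3. The nodes run MaskedSum on $y_i\bmod Q$.
> 4. They output $Y$, equal to $h$ times the representative of the total in $(-Q/2,Q/2)^d$.

Algorithm 2 uses it inside the recursive gradient estimator of [4], [5]. The period $q=1$ gives plain gradient descent. The constants $G$ and $L$ are the gradient and smoothness bounds of Theorem 3.

> **Algorithm 2: Private masked gradient descent**
>
> **Input:** $x^0$, step size $\eta$, number of iterations $T$, period $q\le T$. Let $\rho=\epsilon^2/(9\log(1/\delta))$.
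>
> For $t=0,\dots,T-1$:
>
> 1. If $q$ divides $t$, set $\lambda_t=G$, $\ u_{ij}=\nabla f_i(x^t;j)/\lambda_t$, $\ \sigma_t^2=4\lceil T/q\rceil/\rho$ and $\bar v=0$.
> 2. Otherwise set $\lambda_t=L\|x^t-x^{t-1}\|$, $\ u_{ij}=(\nabla f_i(x^t;j)-\nabla f_i(x^{t-1};j))/\lambda_t$, $\ \sigma_t^2=4T/\rho$ and $\bar v=v^{t-1}$, with $0/0=0$.
> 3. Compute $v^t=\bar v+\frac{\lambda_t}{nJ}\,\mathrm{PrivateSum}(\{u_{ij}\},\sigma_t,1/T)$.
> 4. Set $x^{t+1}=x^t-\eta v^t$, projected onto the feasible set if there is one.

## IV. Theoretical Analysis

We use three facts about zero-concentrated DP (zCDP) from [17]. Adding $\mathcal N(0,\sigma^2I_d)$ to a statistic of Euclidean sensitivity $2$ is $(2/\sigma^2)$-zCDP. The parameter is preserved by post-processing and adds under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Proposition 3 (Privacy Guarantee).** In Algorithm 1, the view of every coalition is $(2/\sigma^2)$-zCDP in the records outside it. The output is $Y=\sum_{i,j}u_{ij}+N+e$, where

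$$N\sim\mathcal N(0,|Z|\sigma^2I_d),\qquad \mathbb E\|e\|^2\le\zeta^2d\sigma^2.$$

Each node sends $\mathcal O(rd(\tau\log n+\log(J/\zeta)))$ bits.

*Proof.* Let the changed record lie in the cell $K$. Since $K$ is exposed, it contains some $z\in Z$. By Proposition 2, the view is a randomized post-processing of $\sum_{i\in K,\,j}\hat u_{ij}+N_z$. Rounding toward zero keeps $\|\hat u_{ij}\|\le1$, so the sensitivity is $2$.

Rounding changes each coordinate of the total by at most $2nJh=\zeta\sigma/2$. Let $y$ be such a coordinate before reduction modulo $Qh$. The reduction acts only when $|y|\ge Qh/2$, and then changes $y$ by at most $2|y|\le4y^2/(Qh)$. Since $\mathbb Ey^4=\mathcal O((nJ\sigma)^4)$, the choice of $Q$ bounds the root mean square of this change by $\zeta\sigma/2$. The bit count is $(r+2)d\lceil\log_2Q\rceil$. ∎

All our lower bounds rest on the following lemma.

**Lemma 1.** Suppose that the data of different nodes are independent.

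(i) Partition $\mathcal V$ into at least two nonempty parts. Let $U$ contain every node whose audience meets two parts, and let $\Pi$ consist of all messages of $U$. Given $\Pi$, the data of different parts are independent. Moreover, the common output is almost surely a function of $\Pi$.

(ii) Let $S_1,\dots,S_k$ be disjoint exposed sets. Take as parts these sets and their common complement, if it is nonempty. Let $U$ be the set of nodes whose audiences cross some $S_i$. If the protocol is private, then $\Pi$ is $(\epsilon,\delta)$-DP in every record held in $\bigcup_iS_i$.

*Proof.* (i) Let $\omega_i$ denote the data and coins of part $i$. Given a candidate transcript $\pi$, part $i$ can simulate itself from $\omega_i$, reading its incoming messages from $\pi$. By induction on the rounds, $\Pi=\pi$ exactly when every part reproduces its own messages in $\pi$. Thus, for suitable sets $\Omega_i(\pi)$,

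$$\{\Pi=\pi\}=\bigcap_i\{\omega_i\in\Omega_i(\pi)\}, \tag{4}$$

and the $\omega_i$ remain independent given $\Pi$. The output is a function of $(\Pi,\omega_1)$ and also of $(\Pi,\omega_2)$. It is therefore constant given $\Pi$.

(ii) Let $\Pi_i$ consist of the messages whose audiences cross $S_i$. A guard of $S_i$ hears all of them, so $\Pi_i$ is DP in the records of $S_i$.

Fix the data outside $S_i$, and apply (4) to $S_i$ and its complement. Given $\Pi_i$, the law of the outside coins does not depend on the data in $S_i$. These coins and $\Pi_i$ determine all messages sent from outside $S_i$. The messages of $U\cap S_i$ already belong to $\Pi_i$. So $\Pi$ is a post-processing of $\Pi_i$. ∎

### A. The exact price

In the *summation problem*, records are vectors $u_{ij}$ in the unit ball, and the target is $s=\sum_{i,j}u_{ij}$. Let $R_{\mathcal G}(J)$ be the infimum, over private protocols, of the worst-case error $\mathbb E\|Y-s\|^2$.

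We need two quantities that do not involve the network. The first is the central Bayes risk $R_0(J)$. It is the supremum, over finitely supported priors on $J$ records, of the least mean squared error with which an $(\epsilon,\delta)$-DP mechanism estimates their sum. The second is

$$\sigma_*^2=\inf\big\{\mathbb E\|N\|^2:\ \Pr[N\in E]\le e^\epsilon\Pr[N+a\in E]+\delta\ \text{ for all Borel $E$ and }\|a\|\le2\big\}.$$

We call a noise $N$ satisfying these constraints *admissible*. Appendix A shows that $0<\sigma_*^2<\infty$ and $R_0(J)\to\sigma_*^2$. The minimax error of a curator holding all $nJ$ records lies between $R_0(J)$ and $\sigma_*^2$, so it also tends to $\sigma_*^2$.

**Theorem 1 (Exact Price).** Let $\tau=1$. For every graph satisfying Assumption 1 and all $\epsilon,\delta,d,J$,

$$\nu R_0(J)\le R_{\mathcal G}(J)\le\nu\sigma_*^2,\qquad\text{and hence}\qquad\lim_{J\to\infty}R_{\mathcal G}(J)=\nu\sigma_*^2 .$$

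For general $\tau$, we have $\nu R_0(J)\le R_{\mathcal G}(J)\le(\tau+1)\nu\sigma_*^2$.

*Proof.* **Lower bound.** Choose disjoint exposed sets $S_1,\dots,S_\nu$ and one node in each. Draw the data of these nodes independently from a finitely supported prior, and set all other records to zero. Let $s_i$ be the sum held in $S_i$, and take $\Pi$ from Lemma 1(ii). By Lemma 1(i),

$$\mathbb E\|Y-s\|^2\ge\mathbb E\operatorname{tr}\operatorname{Cov}(s\mid\Pi)=\sum_{i}\mathbb E\big\|s_i-\mathbb E[s_i\mid\Pi]\big\|^2. \tag{5}$$

DP is preserved when we average over the other nodes' data. So $\mathbb E[s_i\mid\Pi]$ is a DP estimator of $s_i$, and each term is at least the central Bayes risk of the prior. Taking the supremum over priors gives $\nu R_0(J)$.

**Upper bound.** A noise drawn by one node gives no protection against that node. Each committee of three will therefore generate one noise that none of its members knows.

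*Step 1: discretization.* Fix an admissible $N$ with finite second moment. Admissibility is invariant under translation, so assume $\mathbb EN=0$. Fix $h>0$ and a prime $Q>n^{\tau+1}$, and round the records as in Algorithm 1. By post-processing, adding $\lfloor N/h\rfloor$ modulo $Q$ to a sum of the vectors $\hat u_{ij}/h$ is $(\epsilon,\delta)$-DP.

Mix this noise law on $\mathbb F_Q^d$ with an arbitrarily small amount of the uniform law. Since $\epsilon>0$, the finitely many DP inequalities for nonempty events become strict. Hence there is an arbitrarily close DP noise law with rational probabilities. Write it as the law of $\phi(\xi)$, where $\xi$ is uniform on some $\mathbb Z_M$.

*Step 2: hidden transmissions.* To send a message from $u$ to $v$, run MaskedSum with the message as the input of $u$, a fresh uniform pad as the input of $v$, and zeros elsewhere. Node $v$ recovers the message from the total. If $u$ and $v$ lie in the same cell of a coalition, that coalition learns nothing about the message. Otherwise it learns at most the message and the pad.

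*Step 3: committee noise.* A one-node committee draws $\phi(\xi)$ itself. A committee $\{g_1,g_2,g_3\}$ uses a shifted table, as in [18], and hidden transmissions:

- Node $g_1$ draws a uniform $\xi_1\in\mathbb Z_M$ and a uniform table $F:\mathbb Z_M\to\mathbb F_Q^d$. It sends $F$ to $g_2$, and $F'=\phi(\xi_1+\cdot)-F$ to $g_3$.
- Node $g_2$ draws a uniform $\xi_2\in\mathbb Z_M$ and sends it to $g_3$.

The shares of the three members are $0$, $F(\xi_2)$ and $F'(\xi_2)$. They sum to $\phi(\xi)$ with $\xi=\xi_1+\xi_2$. The members know $(\xi_1,F)$, $(F,\xi_2)$ and $(F',\xi_2)$ respectively, and each of these pairs is independent of $\xi$.

Finally, every node adds its shares to its rounded sum, and the nodes run MaskedSum and decode as in Algorithm 1.

*Step 4: privacy.* Fix a coalition and a record in one of its cells $K$. By Proposition 1(ii), $K$ contains a majority of some committee. Give the coalition all randomness of the other committees. If this committee has a member outside $K$, also give it what that member knows.

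This information is independent of the committee's $\xi$. Every transmission that it does not determine joins two nodes of $K$, and is hidden. By Proposition 2, the view is thus a post-processing of $\sum_{i\in K,\,j}\hat u_{ij}/h+\phi(\xi)$, which is DP.

*Step 5: error.* Let the rational law approach the law of $\lfloor N/h\rfloor\bmod Q$, then let $Q\to\infty$, and then let $h\to0$. Modular reduction never increases the absolute value of a coordinate, so dominated convergence applies, uniformly over the bounded inputs. The error tends to the second moment of a sum of $\nu$ independent copies of $N$, namely $\nu\,\mathbb E\|N\|^2$.

For general $\tau$, use each node of $Z$ as a one-node committee. ∎

**Remark 1.** The lower bound holds for every $J$. Any central lower bound proved with a prior, such as a fingerprinting bound [19], is multiplied by $\nu$.

### B. The role of compression

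The tables used for the exact constant are very large. We now show that short messages cost only a constant factor when the key load is small, and can cost much more when it is large.

**Assumption 2 (Privacy Budget).** $\epsilon\le1$ and $0<\delta\le\epsilon^2/100$.

**Assumption 3 (Problem Size, for lower bounds only).** $d\ge40+\log(1/\delta)$ and $J\ge d/\epsilon$.

Write $V_0=d\log(1/\delta)/\epsilon^2$, the order of the curator's error. The next lemma is proved in Appendix B. Information is measured in nats.

**Lemma 2.** Under Assumptions 2 and 3, there are an integer $d'\in[d/2,d]$, a number $a$ with $a^2d'=\Omega(V_0)$, and local datasets indexed by $\theta\in\{\pm1\}^{d'}$, with sums $(a\theta,0)$, that have the following property. If $k$ nodes draw independent uniform indices $\theta_1,\dots,\theta_k$, and a discrete variable $X$ is $(\epsilon,\delta)$-DP in their records, then

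$$I(\theta_1,\dots,\theta_k;X)\le kd'/10.$$

**Theorem 2 (Compression).** Let Assumptions 1 and 2 hold.

(i) There is a private protocol with error $\mathcal O(\tau\nu V_0)$ in which each node sends $\mathcal O(rd(\tau\log n+\log J))$ bits.

(ii) Under Assumption 3, every private protocol has worst-case error $\Omega(\nu V_0)$. If each node sends at most $rd/40$ bits, the error is also $\Omega(rV_0)$.

*Proof.* For (i), apply Proposition 3 with $\zeta=1$ and $\sigma^2=2/\rho$, where $\rho$ is as in Algorithm 2.

For (ii), suppose that $k$ nodes in different parts of a partition hold the random data of Lemma 2, and all other records are zero. Let $\Pi$ be as in Lemma 1(i), write $\theta=(\theta_1,\dots,\theta_k)$, and put $\mu_{il}=\mathbb E[\theta_{il}\mid\Pi]$. Pinsker's inequality and the independence of the bits give

$$\sum_{i,l}\mathbb E\mu_{il}^2\le2\sum_{i,l}I(\theta_{il};\Pi)\le2I(\theta;\Pi). \tag{6}$$

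As in (5), it follows that

$$\mathbb E\|Y-s\|^2\ge a^2\sum_{i,l}(1-\mathbb E\mu_{il}^2)\ge a^2\big(kd'-2I(\theta;\Pi)\big). \tag{7}$$

First take $\nu$ disjoint exposed sets. Lemmas 1(ii) and 2 give $I(\theta;\Pi)\le\nu d'/10$, so the error is $\Omega(\nu V_0)$. This also settles the case $r=1$.

Now let $r\ge2$. By minimality of $r$, some cell $K$ of some coalition $C$ has a partition into $k\ge2$ parts for which the number $m$ of unheard nodes whose audiences meet two parts satisfies

$$1\le m<\frac{k-1}{r-1}.$$

Hence $k>r$ and $m<2k/r$. Use these parts together with $\mathcal V\setminus K$, and put random data at one node in each of the $k$ parts.

Let $X$ consist of the messages heard by $C$, and let $X'$ consist of the messages of those $m$ nodes. Every unheard audience lies inside one cell, so Lemma 1(i) applies to $\Pi=(X,X')$. Privacy bounds the information in $X$, and the bit budget bounds the entropy of $X'$:

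$$I(\theta;\Pi)\le I(\theta;X)+H(X')\le\frac{kd'}{10}+\frac{2k}r\cdot\frac{rd}{40}\le\frac{kd'}5 .$$

By (7), the error is at least $\frac35ka^2d'=\Omega(rV_0)$. ∎

**Remark 2.** Fix $\tau$. If error $\alpha V_0$ is attainable with $\beta d$ bits per node, then $\nu=\mathcal O(\alpha)$ and $r=\mathcal O(\alpha+\beta)$. Conversely, $\alpha=\mathcal O(\nu)$ is attainable with $\beta=\mathcal O(r\log(nJ))$. This gives the characterization stated in the introduction.

### C. Utility of learning

Define

$$\gamma=\frac{\sqrt{|Z|d/\rho}}{nJ}=\mathcal O\!\left(\frac{\sqrt{\tau\nu d\log(1/\delta)}}{nJ\epsilon}\right).$$

**Theorem 3 (Utility Guarantee).** Let Assumptions 1 and 2 hold, let $\gamma\le1$, and let every sample gradient have norm at most $G$. In each case below, Algorithm 2 is private, and each node sends $\mathcal O(rd(\tau\log n+\log(JT)))$ bits per iteration.

(i) Let the losses be convex on a closed convex set of diameter $D$. Take $q=1$, $T=\lceil\gamma^{-2}\rceil$ and $\eta=D/(G\sqrt T)$. Then the average iterate has expected excess risk $\mathcal O(GD\gamma)$. Under Assumption 3, every private protocol has worst-case excess risk

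$$\Omega\!\left(GD\,\frac{\sqrt{\nu d\log(1/\delta)}}{nJ\epsilon}\right).$$

(ii) Let $f$ be $L$-smooth on $\mathbb R^d$, with $f(x^0)-\inf f\le\Delta$. Take $q=1$, $\eta=1/(2L)$ and $T=\lceil\sqrt{L\Delta}/(G\gamma)\rceil$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\big(G\sqrt{L\Delta}\,\gamma+G^2\gamma^2\big).$$

(iii) In the setting of (ii), let every sample loss be $L$-smooth. Take instead $T=\lceil(L\Delta/(G^2\gamma^4))^{1/3}\rceil$ and $q=\min\{T,1+\lfloor1/(8\gamma^2T)\rfloor\}$. Then

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\big((GL\Delta)^{2/3}\gamma^{4/3}+G^2\gamma^2\big).$$

*Proof.* In all cases $\|u_{ij}\|\le1$. The iterates and the scales $\lambda_t$ are functions of earlier outputs, which every coalition knows. So Proposition 3 composes adaptively. Each of the two kinds of iteration contributes at most $\rho/2$ in total, and $\rho$-zCDP implies $(\epsilon,\delta)$-DP. The bit count also follows from Proposition 3.

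(i) The vector $v^t$ is the gradient plus a centered noise of second moment $4G^2\gamma^2T\le8G^2$, plus an error of root mean square at most $2G\gamma$. Nonexpansiveness of the projection and convexity bound the excess risk by

$$\frac{D^2}{2\eta T}+\frac\eta2\max_t\mathbb E\|v^t\|^2+2GD\gamma=\mathcal O(GD\gamma).$$

For the lower bound, take $f_i(x;j)=-G\langle u_{ij},x\rangle$ on the ball of radius $D/2$. Place the data of Lemma 2 at one node in each of $\nu$ disjoint exposed sets, and set the other records to zero. The output is a function of the transcript $\Pi$ of Lemma 1(ii), so the excess risk is at least

$$\frac{GD}{2nJ}\big(\mathbb E\|s\|-\mathbb E\|\mathbb E[s\mid\Pi]\|\big).$$

We have $\mathbb E\|s\|^2=a^2\nu d'$ and $\mathbb E\|s\|^4\le3(\mathbb E\|s\|^2)^2$. Hölder's inequality then gives $\mathbb E\|s\|\ge a\sqrt{\nu d'/3}$. By conditional independence, (6) and Lemma 2,

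$$\mathbb E\|\mathbb E[s\mid\Pi]\|^2=\mathbb E\|s\|^2-\mathbb E\operatorname{tr}\operatorname{Cov}(s\mid\Pi)=a^2\sum_{i,l}\mathbb E\mu_{il}^2\le\frac{a^2\nu d'}5 .$$

The claim follows, since $1/\sqrt3>1/\sqrt5$.

(ii), (iii) Put $E_t=\mathbb E\|v^t-\nabla f(x^t)\|^2$. Smoothness with $\eta=1/(2L)$ gives, after telescoping,

$$\sum_t\mathbb E\|\nabla f(x^t)\|^2+\frac12\sum_t\mathbb E\|v^t\|^2\le4L\Delta+\sum_tE_t. \tag{8}$$

Let $t_0$ be the largest multiple of $q$ not exceeding $t$. In the notation of Proposition 3,

$$v^t-\nabla f(x^t)=\frac1{nJ}\sum_{p=t_0}^t\lambda_p(N^p+e^p).$$

The Gaussian terms are martingale differences. Cauchy–Schwarz bounds the at most $q$ other terms, and $q\zeta^2\le1$. Since $\lambda_p=\|v^{p-1}\|/2$ for $p>t_0$, we obtain

$$E_t\le\frac{4|Z|d}{n^2J^2}\sum_{p=t_0}^t\sigma_p^2\,\mathbb E\lambda_p^2=16\gamma^2G^2\lceil T/q\rceil+4\gamma^2T\sum_{p=t_0}^{t-1}\mathbb E\|v^p\|^2 .$$

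Each $v^p$ occurs in at most $q-1$ of these sums, and $4\gamma^2T(q-1)\le1/2$ in both cases. Substituting into (8) yields

$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{4L\Delta}T+16\gamma^2G^2\lceil T/q\rceil .$$

In (ii), $\lceil T/q\rceil=T$. In (iii), $\lceil T/q\rceil\le1+8\gamma^2T^2$. The stated values of $T$ finish the proof. ∎

**Remark 3.** For fixed $\tau$, parts (ii) and (iii) replace $1/\sqrt n$ by $\sqrt\nu/n$ in the bounds of [1] and [4], respectively. No mixing constant appears. The gain comes from protecting against participants rather than against an observer of all links. Taking $Z=\mathcal V$ protects against that observer too, and recovers the earlier rates. Unlike DP-CSGP, our method uses the known topology and full local gradients.

## V. Examples

Let $\tau=1$ and $n\ge3$. Then $\nu=1$ exactly when every node has a single cell.

**Complete graph.** Every singleton is exposed, so $\nu=n$. Adding noise at every node is optimal.

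**Directed ring.** The audiences unheard by a node form a path through all the other nodes. Hence $\nu=r=1$.

**Doubled ring.** Arrange the nodes in pairs around a ring. Each node is heard by its partner and by the next pair. Every singleton is guarded by its partner, so $\nu=n$, although all degrees equal three. Sparsity alone therefore gives no gain.

**Directed exponential graph.** Here $A_v=v+P$ modulo $n$, where $P$ consists of $0$ and the powers of two below $n$. Suppose that $n-1$ is not a power of two, as for the ten-node network of [1]. By symmetry, consider node $0$.

For $1\le u\le n-2$, both $A_u$ and $A_{u-1}$ contain $\{u,u+1\}$. They cannot both contain $0$, because the only consecutive pairs in $P$ modulo $n$ are $(0,1)$ and $(1,2)$. So unheard audiences cover every link of the path $1,\dots,n-1$, with each audience used at most twice. Hence $\nu=1$ and $r\le2$. Four quantized vectors per node achieve the order of the curator's error.

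**A graph on which compression destroys the gain.** Take a directed ring of $n-2\ge3$ nodes and add two nodes $c$ and $b$. Every ring node is also heard by $c$, node $c$ is heard by $b$, and $b$ is heard by the whole ring.

Each node has a single cell, so $\nu=1$. However, the only node unheard by $c$ is $b$. Splitting the cell of $c$ into singletons shows that $r=n-2$. Long messages therefore achieve error $\mathcal O(V_0)$. Under the assumptions of Theorem 2(ii), every protocol with at most $(n-2)d/40$ bits per node has error $\Omega(nV_0)$, the same order as if all communication were public.

## VI. Conclusion

Against curious individual nodes, a directed broadcast network needs exactly $\nu$ copies of the curator's noise, and its key load decides whether near-central accuracy survives compression. This gives the minimax rate for convex learning on every graph and improves the known non-convex bounds. We have not proved matching non-convex lower bounds. The exact constant for coalitions and the full curve of error against bandwidth also remain open.

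## Appendix

### A. Convergence of $R_0(J)$

Noise with density proportional to $e^{-\epsilon\|x\|/2}$ is admissible, so $\sigma_*^2<\infty$. Adding admissible noise shows that $R_0(J)\le\sigma_*^2$. Padding with zero records shows that $R_0$ is nondecreasing. For the reverse inequality we use the classical Hunt–Stein averaging idea.

Let $a_1,a_2,\dots$ be dense in the unit ball, and let $J=m^2$. For $z\in\{0,\dots,m\}^m$, form a dataset of $m$ blocks. Block $i$ has $z_i$ copies of $a_i$ followed by $m-z_i$ copies of $-a_i$. Increasing $z_i$ by one changes one record and adds $2a_i$ to the sum.

Draw $z$ uniformly. Choose a DP estimator whose error $N_m$ satisfies $\mathbb E\|N_m\|^2\le R_0(m^2)+1/m$. Let $\varphi:\mathbb R^d\to[0,1]$ be continuous and let $i\le m$. Averaging the DP inequality over all $z$ with $z_i<m$ gives

$$\mathbb E\varphi(N_m)\le e^\epsilon\,\mathbb E\varphi(N_m+2a_i)+\delta+\frac1{m+1}.$$

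The second moments are bounded, so a subsequence converges weakly to some $N$ with $\mathbb E\|N\|^2\le\lim_JR_0(J)$. The inequality passes to the limit without its last term. It extends to all shifts of norm at most $2$ by continuity, and to indicators of Borel sets by regularity. Hence $N$ is admissible, and $\sigma_*^2\le\lim_JR_0(J)$.

Finally, $N=0$ is not admissible when $\delta<1$. So $\sigma_*^2\ge\mathbb E\|N\|^2>0$. ∎

### B. Proof of Lemma 2

As in [19], the factor $\log(1/\delta)$ comes from group privacy. Set

$$\ell=40+\lfloor\log(1/\delta)\rfloor,\quad m=\Big\lfloor\frac\ell{40\epsilon}\Big\rfloor,\quad d'=\ell\lfloor d/\ell\rfloor,\quad a=\frac m{\sqrt\ell}.$$

Then $m\ge\ell/(80\epsilon)$ and $d'\ge d/2$, so $a^2d'=\Omega(V_0)$.

Split the first $d'$ coordinates into blocks of length $\ell$. For each block, include $m$ identical records, equal to $\theta/\sqrt\ell$ on that block and to zero elsewhere. This uses at most $d/(40\epsilon)\le J$ records. Set the remaining records to zero.

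Fix all blocks at all $k$ nodes except one. Let $P_\vartheta$ be the law of $X$ when that block equals $\vartheta\in\{\pm1\}^\ell$, and let $\bar P$ be the average of these laws. Applying DP $m$ times and averaging gives

$$P_\vartheta(E)\le e^{m\epsilon}\bar P(E)+\delta\,\frac{e^{m\epsilon}-1}{e^\epsilon-1}.$$

Take $E=\{x:P_\vartheta(x)>e^{2m\epsilon}\bar P(x)\}$. The first term on the right is at most $e^{-m\epsilon}P_\vartheta(E)$. Rearranging and using Assumption 2, we get

$$P_\vartheta(E)\le\frac{\delta e^{m\epsilon}}{\epsilon}\le\frac{e\,\delta^{39/40}}\epsilon\le\frac1{20}.$$

Since $P_\vartheta\le2^\ell\bar P$ everywhere,

$$\mathrm{KL}(P_\vartheta\,\|\,\bar P)\le2m\epsilon+\frac{\ell}{20}\le\frac\ell{10}.$$

So each block has mutual information at most $\ell/10$ with $X$, conditionally on all other blocks. For independent blocks, the total mutual information is at most the sum of these conditional terms. There are $kd'/\ell$ blocks, which gives the bound. ∎

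## References

[1] Z. Zhu, H. Zhao, Y. Huang, J. T. Zhou, S. Ji, and J. Xu, "DP-CSGP: Differentially private stochastic gradient push with compressed communication," arXiv:2512.13583, 2025.

[2] H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Quantized decentralized stochastic learning over directed graphs," *ICML*, 2020.

[3] M. T. Toghani and C. A. Uribe, "On arbitrary compression for decentralized consensus and stochastic optimization over directed networks," arXiv:2204.08160, 2022.

[4] A. Lowy, A. Ghafelebashi, and M. Razaviyayn, "Private non-convex federated learning without a trusted server," *AISTATS*, 2023.

[5] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[6] Y. Zhou, K. Xue, and E. Chen, "Differentially private decentralized nonconvex optimization over time-varying directed networks with partial communication," arXiv:2602.11544, 2026.

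[7] E. Cyffers and A. Bellet, "Privacy amplification by decentralization," *AISTATS*, 2022.

[8] C. Sabater, A. Bellet, and J. Ramon, "An accurate, scalable and verifiable protocol for federated differentially private averaging," *Machine Learning*, 2022.

[9] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," *ICML*, 2024.

[10] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," *CRYPTO*, 2008.

[11] T.-H. H. Chan, E. Shi, and D. Song, "Optimal lower bound for differentially private multi-party aggregation," *ESA*, 2012.

[12] B. Ghazi, R. Kumar, P. Manurangsi, and S. Wang, "Differential privacy on trust graphs," *ITCS*, 2025.

[13] M. Franklin and M. Yung, "Secure hypergraphs: Privacy from partial broadcast," *STOC*, 1995.

[14] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, 2024.

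[15] A. Frank, T. Király, and M. Kriesell, "On decomposing a hypergraph into $k$ connected sub-hypergraphs," *Discrete Appl. Math.*, 2003.

[16] H. Perfect, "A generalization of Rado's theorem on independent transversals," *Proc. Cambridge Philos. Soc.*, 1969.

[17] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[18] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," *TCC*, 2013.

[19] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.
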